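\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{cite}

\newcommand{\trn}{^{\scriptscriptstyle T}}
\newcommand{\al}{\alpha}
\newcommand{\om}{\omega}
\newcommand{\ep}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\ga}{\gamma}
\newcommand{\be}{\beta}
\newcommand{\si}{\sigma}
\newcommand{\la}{\lambda}
\newcommand{\ka}{\kappa}
\newcommand{\ddt}{\tfrac{d}{dt}}
\newcommand{\ov}{\overline}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ind}{ind}
\def\QED{~\rule[-0.5pt]{5pt}{5pt}\par\medskip}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{statement}{\bf Statement}
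\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}

\title{On the Maxwell point as the limit of robust global stabilization of the viscous Moore--Greitzer compressor model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine which operating points, at or to the right of the peak of an S-shaped characteristic, can be globally stabilized by a throttle independently of the viscosity $\nu$. The plant is the viscous Moore--Greitzer partial differential equation, without duct inertia and with an unconstrained throttle. For finite-dimensional, time-invariant, locally Lipschitz controllers with finitely many sensors, the limit is the Maxwell (equal-area) point. For the standard cubic its flow is about 37\% above that of the peak. At and above this flow, one saturated PI controller with no stall sensor is globally stabilizing for all $\nu>0$. Below it, every such controller that stabilizes surge leaves a periodic stall cell for all small $\nu$. There, the largest time-averaged stall signal that a globally stabilizing controller can tolerate is of exact order $\sqrt\nu$. Adding one velocity probe and an ideal peak-hold element to the PI controller removes the obstruction and globally stabilizes the peak itself for all $\nu\ge0$.
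\end{abstract}

\begin{flushleft}
\textbf{Keywords:} Nonlinear systems; Viscous Moore--Greitzer model; Rotating stall; PI control; Fundamental limitations; Fixed point index.
\end{flushleft}

\section{Introduction}
Feedback suppression of surge and rotating stall in axial compressors is usually studied on the Moore--Greitzer equations \cite{MG}, and most often on their three-state truncation (3-MG) \cite{LA,KFKP,AK,MP,S}. This paper deals with the viscous partial differential model \cite{BH1,BH2}. After a shift of the variables and a scaling of time, it reads
\begin{align}
\ddt\phi&=\ov{f(\phi+g)}-\psi,\label{phi}\\
\ddt\psi&=\tfrac1{\be^2}(\phi-u),\label{psi}\\
g_t+c\,g_\theta&=\nu g_{\theta\theta}+\ka\bigl[f(\phi+g)-\ov{f(\phi+g)}\bigr].\label{g}
\end{align}
The mean flow $\phi(t)$ and the pressure rise $\psi(t)$ are counted from their values at the peak, and the throttle flow $u(t)\in\R$ is the input. A bar denotes the mean over the angle $\theta$. The {\em stall profile} $g(t,\cdot)$ belongs to the space $\mathcal C$ of continuous $2\pi$-periodic functions with zero mean, with the maximum norm $\|\cdot\|$. The constants $\be,c,\ka$ are positive, and $\nu\ge0$ is the viscosity. We write $v=\phi+g$ for the local flow and $T=2\pi/c$ for the time of one revolution of the profile.

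Throughout, the {\em characteristic} $f\in C^2(\R)$ is S-shaped, with a peak $f(0)=0$ and a valley at some $v_0<0$:
\begin{equation}\label{A}
f'>0\ \text{on }(v_0,0),\quad f'<0\ \text{outside }[v_0,0],\quad f''<0\ \text{on }[0,\infty),\quad \limsup_{v\to-\infty}f'(v)<0 .
\end{equation}
The standard example is $f(v)=-\frac32v^2-\frac12v^3$. For this cubic and $\nu=0$, projection on the first harmonic $g=2\sqrt R\,\sin(\theta-ct)$ gives the 3-MG model.

Shiriaev, Freidovich, Shepeljavyi, Robertsson and Johansson \cite{S} proved that a nonlinear PI controller, designed for surge alone, keeps all solutions of the 3-MG model bounded. They also announced conditions for asymptotic stability of the peak. Their argument treats stall as a disturbance whose integral size the surge loop can absorb. We ask how far any design with this feature can go when the model is not truncated.

The answer is an equal-area rule. For $f(v_0)<p<0$, let $v_1(p)<v_2(p)<v_3(p)$ be the roots of $f(v)=p$. The integral of $f-p$ over $[v_1(p),v_3(p)]$ is strictly decreasing in $p$ and changes sign. The {\em Maxwell point} $(\phi_M,\psi_M)$ is defined by
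\begin{equation}\label{maxwell}
\int_{v_1(\psi_M)}^{v_3(\psi_M)}\bigl(f(v)-\psi_M\bigr)\,dv=0,\qquad \phi_M=v_3(\psi_M)>0 .
\end{equation}
For the cubic, $\phi_M=\sqrt3-1$. Zero physical flow corresponds to $v=-2$, so this is about $37\%$ above the flow at the peak. For an operating point $\phi=\phi_0\ge0$, $\psi=\psi_0\triangleq f(\phi_0)$, $g=0$, we prove the following.
\begin{itemize}
\item If $\phi_0<\phi_M$, then every finite-dimensional, time-invariant, locally Lipschitz controller with finitely many sensors fails to be globally stabilizing for all small $\nu>0$ (Theorem~\ref{T1}). The sensors may be point probes, Fourier coefficients or nonlinear averages.
\item If $\phi_0\ge\phi_M$, then one saturated PI controller that measures only $\phi$ and $\psi$ is globally stabilizing for all $\nu>0$ (Theorem~\ref{T2}).
\item With one point probe and an ideal peak-hold element, the PI controller globally stabilizes any $\phi_0\ge0$ for all $\nu\ge0$. A locally Lipschitz version with response time of order $\sqrt\nu$ also works, and it shows that the bound in Theorem~\ref{T1} has the right order (Theorem~\ref{T3} and Corollary~\ref{C1}).
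\end{itemize}

Two earlier designs are closest to ours. Banaszuk, Hauksson and Mezi\'c \cite{BHM} globally stabilize any equilibrium to the right of the peak, in a model that also includes duct inertia, by feeding back the size of the whole stall profile. Birnir and Hauksson \cite{BH2} steer a prevalent set of solutions of the viscous model to the design flow. Higher harmonics are known to complicate control, see \cite{HK}. We know of no earlier result that excludes a whole class of controllers or locates the exact threshold.

Three preliminary statements complete this section. The theorems are in Section~\ref{main}, and Section~\ref{concl} discusses their scope. Two complementary statements are proved in the Appendix.

\subsection{Preliminaries: on the stall dynamics (\ref{g})}
By (\ref{A}), there are $\al_0,D>0$ such that
\begin{equation}\label{D}
f(v)-f(v')\le\al_0\bigl[D-(v-v')\bigr]\qquad\text{for all } v\ge v'.
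\end{equation}
In the {\em rotating frame} $x=\theta-ct$, the transport term in (\ref{g}) disappears. The two frames coincide at multiples of $T$. Put $o(g)=\max g-\min g$, so that $\|g\|\le o(g)\le2\|g\|$. Let $\K\subset\mathcal C$ be the closed convex cone of even functions that are non-decreasing on $[0,\pi]$. The linear functional
\[
j(g)=-\int_0^\pi g\cos x\,dx=\int_0^\pi\sin x\,dg(x)
\]
is positive on $\K\setminus\{0\}$. Solutions of (\ref{g}) are understood in the mild sense. They are classical for $t>0$ if $\nu>0$.

\begin{statement}\label{S1}
Let $\phi(t)$ in (\ref{g}) be an arbitrary continuous function.
\begin{enumerate}
\item For $\nu\ge0$, the function $o(t)=o(g(t))$ satisfies, in the sense of Dini derivatives,
\begin{equation}\label{osc}
\ddt o\le\ka\bigl[f(\max v)-f(\min v)\bigr],\qquad\text{hence}\qquad o(t)\le D+(o(0)-D)_+\,e^{-\ka\al_0t}.
\end{equation}
\item If $\nu>0$ and $g(0)\in\K$, then in the rotating frame $g(t)\in\K$ and
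\begin{equation}\label{j}
\ddt j(g)=\int_0^\pi\bigl[\ka f'(v)-\nu\bigr]g_x\sin x\,dx .
\end{equation}
\item If $\nu>0$ and $|f'(v)|\le\Lambda$ on $[0,T]$, then for all $t\in[0,T]$ and all $\theta$
\begin{equation}\label{L1}
\ov{|g(t)|}\le e^{2\ka\Lambda t}\,\ov{|g(0)|},\qquad \frac1T\int_0^T|g(s,\theta)|\,ds\le2e^{2\ka\Lambda T}\,\ov{|g(0)|}.
\end{equation}
\end{enumerate}
\end{statement}
{\em Proof:\/} For item 1, evaluate the equation in the rotating frame at a maximum and at a minimum of $g$, subtract, and use (\ref{D}).

For item 2, evenness is preserved by uniqueness. The derivative $g_x$ solves $W_t=\nu W_{xx}+\ka f'(v)W$ and vanishes at $x=0,\pi$, so it stays non-negative. (Approximate the initial profile by smooth ones if necessary.) Integration by parts gives (\ref{j}).

For item 3, let $S(t)$ be the positive, mean-preserving semigroup generated by $\nu\partial_\theta^2-c\partial_\theta$. For continuous $h\ge0$, the function $H=\int_0^TS(t)h\,dt$ satisfies $(cH-\nu H')'=h-S(T)h$. Thus $cH-\nu H'$ has mean $2\pi\ov h$ and oscillation at most $2\pi\ov h$. Evaluating it at a maximum of $H$ gives $\max H\le2T\,\ov h$. The modulus of the last term in (\ref{g}) has mean at most $2\ka\Lambda\ov{|g|}$. Duhamel's formula and Gronwall's lemma give the first bound in (\ref{L1}). Duhamel's formula and the bound on $H$ then give the second.\hfill\QED

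\subsection{Preliminaries: on tolerance of the surge subsystem to stall}
Unless stated otherwise, a {\em controller} is a system of any finite order
\begin{equation}\label{ctrl}
u=U(\phi,\psi,\xi,g),\qquad \ddt\xi=\Xi(\phi,\psi,\xi,g),\qquad \xi\in\R^{n-2},
\end{equation}
where $U,\Xi$ are Lipschitz on bounded subsets of $\R^n\times\mathcal C$, and $(\phi_0,\psi_0,\xi_0,0)$ is an equilibrium of the closed loop. It is {\em globally stabilizing} if this equilibrium is Lyapunov stable and attracts all solutions in $\R^n\times\mathcal C$. It has {\em finitely many sensors} if $U,\Xi$ are locally Lipschitz functions of $\phi,\psi,\xi$ and of finitely many outputs
\[
y_i=\int\chi_i\bigl(\phi+g(\theta)\bigr)\,d\mu_i(\theta),
\]
where the $\chi_i$ are locally Lipschitz and the $\mu_i$ are finite signed measures on the circle. This allows feedback from point probes, from Fourier coefficients (hence from $R$ and $\sqrt R$), and from $\frac{d}{dt}\phi$.

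With $X=[\phi-\phi_0;\,\psi-\psi_0;\,\xi-\xi_0]$, Eqs.~(\ref{phi}), (\ref{psi}), (\ref{ctrl}) form the {\em surge subsystem}
\begin{equation}\label{surge}
\ddt X=\F(X,g).
\end{equation}
Regard $g$ here as an external continuous signal $[0,\infty)\to\mathcal C$. We measure it by its largest average over one revolution at a fixed angle,
\[
[g]=\sup_{t\ge0,\ \theta}\ \frac1T\int_t^{t+T}|g(s,\theta)|\,ds .
\]

\begin{definition}\label{tol}
A controller is {\em $(\ep,\de)$-tolerant} if there is a bounded open neighborhood $\N$ of $X=0$ with the following properties.
\begin{enumerate}
\item For $g\equiv0$, the origin of (\ref{surge}) is asymptotically stable and attracts $\cl\N$.
\item The solutions of (\ref{surge}) with $X(0)\in\cl\N$, $\sup_t\|g(t)\|\le D+1$ and $[g]\le\de$ remain in one bounded set for $t\ge0$. Each of them satisfies $X\in\N$ and $|\phi-\phi_0|+|\psi-\psi_0|\le\ep$ for all large $t$.
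\end{enumerate}
\end{definition}
Tolerance is a local property of (\ref{surge}). It does not involve $\nu$.

\begin{statement}\label{S2}
Suppose that a controller has finitely many sensors and that the origin of $\frac{d}{dt}X=\F(X,0)$ is asymptotically stable. Then for every $\ep>0$ it is $(\ep,\de)$-tolerant for some $\de>0$.
\end{statement}
{\em Proof:\/} On bounded sets, $|\F(X,g)-\F(X,0)|\le C\int|g|\,d\mu$, where $\mu$ is the sum of the Lebesgue measure and the $|\mu_i|$. Let $\N$ be a ball of radius $\ep_1\le\ep/2$ about the origin whose closure is attracted to it. The unforced solutions from $\cl\N$ are uniformly bounded, and they satisfy $|X|\le\ep_1/4$ after a common time $t_0$. By Fubini's theorem, the integral of $\int|g|\,d\mu$ over $[0,2t_0]$ is at most a constant times $[g]$. So, for small $\de$, Gronwall's lemma keeps a forced solution within $\ep_1/4$ of the unforced one on $[0,2t_0]$. Hence $|X|\le\ep_1/2$ on $[t_0,2t_0]$. Repeat the argument from the times $t_0,2t_0,\dots$\hfill\QED

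\subsection{Preliminaries: on a saturated PI controller}
Let $\sat_M$ be the projection onto $[-M,M]$. Given an offset $r(t)$ of the set point, consider
\begin{equation}\label{PI}
\begin{aligned}
e&=\phi-\phi_0-r,&\qquad \psi_d&=\sat_M(z+ke),\\
u&=\phi-\be^2k\la_1(\psi_d-\psi),&\qquad \ddt z&=k\la_2(\psi_d-z).
\end{aligned}
\end{equation}
For $r=0$ and without saturation, this has the structure of the controller of \cite{S} with its cubic term removed. The saturation makes $z$ a conditional integrator, cf.\ \cite{SK}. Put $w=\ov{f(v)}-\dot r$ and $Y=[ke;\,\psi-\psi_0;\,z-\psi_0]$. While the saturation is inactive,
\begin{equation}\label{Y}
\ddt Y=k\mathcal AY+k\begin{bmatrix}w-\psi_0\\0\\0\end{bmatrix},\qquad
\mathcal A=\begin{bmatrix}0&-1&0\\ \la_1&-\la_1&\la_1\\ \la_2&0&0\end{bmatrix}.
\end{equation}
The characteristic polynomial of $\mathcal A$ is $s^3+\la_1s^2+\la_1s+\la_1\la_2$. It is Hurwitz if $\la_1>\la_2>0$.

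\begin{statement}\label{S3}
Let $\phi_0\in\R$, $N\ge0$ and $B=|\phi_0|+N+D+2$. There are constants $M>|\psi_0|+1$, $\la_1>\la_2>0$, $k_0\ge2$, $\la_0\ge2/k_0$ and $C$ such that the following holds for all $k\ge k_0$ and $\nu\ge0$.
\begin{enumerate}
\item Let $r\in C^1[0,\infty)$, $\limsup|r|\le N$ and $\limsup|\dot r|\le2N$. Then every solution of (\ref{phi})--(\ref{g}), (\ref{PI}) is bounded on $[0,\infty)$, and for all large $t$
\begin{equation}\label{zone}
|z+ke|\le M-1,\qquad|e|\le1,\qquad\|g\|\le D+1,\qquad\|v\|\le B .
\end{equation}
\item Let $g$ in (\ref{phi}) be any continuous signal. If (\ref{zone}) holds on $[0,t]$, then
\begin{equation}\label{Yest}
|Y(t)|\le Ce^{-\la_0kt}|Y(0)|+Ck\int_0^te^{-\la_0k(t-s)}\Bigl(|r|+|\dot r|+\ov{|g|}\Bigr)ds .
\end{equation}
\end{enumerate}
\end{statement}
{\em Proof:\/} Put
\[
M_0=2N+1+\max\Bigl\{\sup_{v\ge-B}f(v),\ \sup_{v\le B}\bigl(-f(v)\bigr)\Bigr\},\qquad M=M_0+6,\qquad\la_2=\frac1{2M}.
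\]
Since $\dot\psi=k\la_1(\psi_d-\psi)$ and $|\psi_d|\le M$, the function $\psi$ is bounded and $\limsup|\psi|\le M$. The same holds for $z$. By (\ref{osc}), $g$ is bounded and $\limsup\|g\|\le D$. As $f(v)\to\mp\infty$ for $v\to\pm\infty$, Eq.~(\ref{phi}) shows that $\phi$ is bounded. It also gives $\limsup|w|\le M_1$, where $M_1$ does not depend on $k$, $\la_1$, $\nu$ or the solution. Choose $\la_1=1+M+M_1$. The variable $\si=z+ke$ obeys
\[
\dot\si=k\bigl[\la_2(\psi_d-z)+w-\psi\bigr],
\]
so $\limsup|\dot\si|\le k\la_1$. Since $|\dot\psi_d|\le|\dot\si|$ almost everywhere, it follows that $\limsup|\psi_d-\psi|\le1$.

Suppose that $t$ is large and $\si\ge M-1$. Then $ke\ge-2$, so $e\ge-1$, $v\ge-B$ and $w\le M_0$. Also $\psi\ge M-3$ and $\la_2|\psi_d-z|\le2$. Therefore $\dot\si\le-k$. In the same way, $\dot\si\ge k$ when $\si\le1-M$. Hence eventually $|\si|\le M-1$ and $|e|\le2M/k$. This gives (\ref{zone}) for $k\ge2M$.

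For item 2, let $\Lambda=\max_{|v|\le B}|f'|$. Then $k|w-\psi_0|\le\Lambda|Y|+k\bigl(\Lambda|r|+|\dot r|+\Lambda\ov{|g|}\bigr)$. Choose $\la_0$ with $|e^{\mathcal At}|\le Ce^{-2\la_0t}$ and apply Gronwall's lemma to (\ref{Y}). The term $\Lambda|Y|$ is absorbed once $\la_0k\ge C\Lambda$.\hfill\QED

\section{Main results: on global stabilization of the system (\ref{phi})--(\ref{g})}\label{main}

\subsection{On persistence of stall below the Maxwell point}

\begin{theorem}\label{T1}
Let $f$ satisfy (\ref{A}) and let $0\le\phi_0<\phi_M$. There are $\ep_0,\nu_0,C_0>0$, depending only on $f,c,\ka,\phi_0$, with the following property. If $0<\nu\le\nu_0$ and the controller (\ref{ctrl}) is $(\ep_0,C_0\sqrt\nu)$-tolerant, then the closed loop has a $T$-periodic solution with $g\not\equiv0$ and
\[
|\phi(t)-\phi_0|\le\ep_0,\qquad\ov{|g(t)|}\le C_0\sqrt\nu,\qquad\min_{t,\theta}\,(\phi+g)<0 .
\]
In particular, for every controller with finitely many sensors there is $\nu_1>0$ such that it is not globally stabilizing for any $\nu\in(0,\nu_1)$.
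\end{theorem}
The proof is a degree argument. Its a priori estimate, proved in Appendix~\ref{appA}, says that a periodic stall cell is thin when the pressure is nearly constant and above the Maxwell level.

\begin{statement}\label{S4}
Let $p_*\in(\psi_M,0)$. Let $d>0$ be such that $-2d>v_2(\psi_M)$ and $f''<0$ on $[-2d,\infty)$. There are $\eta,\nu_*,C_1>0$ with the following property. Let $0<\nu\le\nu_*$ and $p\in[p_*,0]$, and let $P$ be continuous and $T$-periodic with $|P(t)-p|\le\eta$. Let $v$ be a $T$-periodic solution of
\begin{equation}\label{vP}
v_t=\nu v_{xx}+\ka\bigl[f(v)-P(t)\bigr]
\end{equation}
with $v(t)-\ov{v(t)}\in\K\setminus\{0\}$ and $\ov{v(t)}\ge v_0$ for all $t$. Then there is a function $b(t)\ge-d$ such that $v\le b$ and $b(t)-\ov{v(t)}\le C_1\sqrt\nu$ for all $t$. In particular, the mean of $|v-\ov v|$ is at most $2C_1\sqrt\nu$.
\end{statement}

\noindent{\em Proof of Theorem~\ref{T1}:\/} We use the fixed point index $\ind$ of compact maps in the closed convex set $\R^n\times\K$. It is additive, it is invariant under compact homotopies with no fixed points on the relative boundary, and it equals $1$ for a constant map with value in the domain \cite[Section~11]{Am}.
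\begin{enumerate}
\item {\em Constants.} Fix $d$ as in Statement~\ref{S4}. Put $\phi_*=-2d$ and $p_*=\min\{f(\phi_*),f(\phi_0)\}$. Since $\phi_0<\phi_M$, we have $p_*>\psi_M$, and $f$ maps $[\phi_*,\phi_0]$ into $[p_*,0]$. Take $\eta,\nu_*,C_1$ from Statement~\ref{S4}. Let $\Lambda$ bound $|f'|$ for $|v|\le2d+\phi_0+D+2$, and put $C_0=6C_1e^{2\ka\Lambda T}$. Choose $\ep_0\le\min\{1,2d\}$ and $\nu_0\le\nu_*$ so that
\begin{equation}\label{consts}
(1+\ka^{-1})(1+\Lambda)\bigl(\ep_0+C_0\sqrt{\nu_0}\bigr)\le\eta,\qquad C_1\sqrt{\nu_0}<d,\qquad\nu_0<\ka f'(\phi_*).
\end{equation}

\item {\em Homotopy.} Multiply $\F$ by a smooth cut-off in $X$ that equals $1$ near the bounded set of Definition~\ref{tol}. The solutions described there do not change. For $\tau\in[0,1]$, consider $\frac{d}{dt}X=\F(X,\tau g)$ together with Eq.~(\ref{g}), in which $\phi$ is replaced by
\[
m(t)=\tau\bigl[\phi_0+\sat_{\ep_0}(\phi(t)-\phi_0)\bigr]+(1-\tau)\phi_* .
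\]
Let $\Pi_\tau$ be the time-$T$ map of this system, and let
\[
\Omega=\N\times\bigl\{g\in\K:\ \ov{|g|}<3C_1\sqrt\nu,\ \ o(g)<D+1\bigr\}.
\]
By Statement~\ref{S1} and parabolic smoothing, $\Pi_\tau$ is a compact homotopy from $\cl\Omega$ into $\R^n\times\K$.

\item {\em There are no fixed points on $\partial\Omega$.} A fixed point in $\cl\Omega$ gives a $T$-periodic solution. By (\ref{osc}) and (\ref{L1}), it satisfies $o(g)\le D$, $\ov{|g(t)|}\le C_0\sqrt\nu$ and $[\tau g]\le C_0\sqrt\nu$. Tolerance and periodicity then give $X\in\N$ and $|\phi-\phi_0|+|\psi-\psi_0|\le\ep_0$ for all $t$. So neither the cut-off nor $\sat_{\ep_0}$ is active.

If $g=0$, then $X=0$. Otherwise $v=m+g$ solves (\ref{vP}) in the rotating frame, with
\[
P=\ov{f(m+g)}-\ka^{-1}\dot m,\qquad\dot m=\tau\bigl[\ov{f(\phi+\tau g)}-\psi\bigr].
\]
By (\ref{consts}), $P$ is within $\eta$ of $p=f(\tau\phi_0+(1-\tau)\phi_*)$. Also $\ov v=m\ge\phi_*>v_0$. Statement~\ref{S4} gives $\ov{|g(0)|}\le2C_1\sqrt\nu$. Thus the fixed point lies in $\Omega$, and $\ind(\Pi_1,\Omega)=\ind(\Pi_0,\Omega)$.

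\item {\em The total index is $0$.} For $\tau=0$, a fixed point with $g\ne0$ would have $b-\ov v\ge-d-\phi_*=d$. This contradicts Statement~\ref{S4} and (\ref{consts}). So the origin is the only fixed point, and $\Omega$ may be replaced by
\[
\Omega'=\{(X,g)\in\R^n\times\K:\ |X|<\ep_1,\ \|g\|<\ep_1\}
\]
with $\ep_1$ small. On solutions from $\cl\Omega'$ we have $\ka f'(v)>\nu$ for $t\in[0,T]$. By (\ref{j}), $j(g(T))>j(g(0))$ unless $g(0)=0$. Hence the compact map $\Pi_0+\la(0,-\cos x)$ has no fixed point in $\cl\Omega'$ for any $\la>0$. Therefore $\ind(\Pi_0,\Omega)=0$.

\item {\em The equilibrium has index $1$.} Let $\tau=1$. Since $f'(\phi_0)\le0$, for small $\ep_1$ we have $\ka f'(v)<\nu$ for $t\in[0,T]$ on solutions from $\cl\Omega'$. So $j(g(T))<j(g(0))$ unless $g(0)=0$. It follows that, for $0\le\la\le1$, the origin is the only fixed point of $(X,g)\mapsto\Pi_1(X,\la g)$ in $\cl\Omega'$.

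For $\la=0$ this map is $(X,g)\mapsto(\Phi^T(X),0)$, where $\Phi^t$ is the flow of $\F(\cdot,0)$. Increase $t$ from $T$ until $\Phi^t$ maps the ball $|X|\le\ep_1$ into its interior, and then contract the map linearly to zero. No fixed point appears on the boundary, because the ball is attracted to the origin. Hence $\ind(\Pi_1,\Omega')=1$.

\item {\em Conclusion.} By additivity, $\Pi_1$ has a non-zero fixed point in $\Omega$. By step 3, it gives a periodic solution of the actual closed loop with $g\not\equiv0$ and the stated bounds on $\phi$ and $\ov{|g|}$. If $v\ge0$ held everywhere, then $j$ would decrease strictly by (\ref{j}), contrary to periodicity.

Finally, consider a controller with finitely many sensors. If it does not stabilize the invariant subsystem $g=0$, it is not stabilizing for any $\nu$. Otherwise it is $(\ep_0,\de)$-tolerant for some $\de>0$ by Statement~\ref{S2}, and we take $\nu_1=\min\{\nu_0,\de^2/C_0^2\}$.\hfill\QED
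\end{enumerate}

\subsection{On PI stabilization at and above the Maxwell point}

\begin{theorem}\label{T2}
Let $f$ satisfy (\ref{A}) and let $\phi_0\in\R$. The constants of the controller (\ref{PI}) with $r\equiv0$ can be chosen so that the following holds for all $\nu>0$. Every solution of the closed loop is bounded and approaches the set of solutions with $\phi\equiv\phi_0$, constant $\psi=z$ and $g=G(\theta-ct)$. If $\phi_0\ge\phi_M$, the controller is globally stabilizing.
\end{theorem}
{\em Proof:\/}
\begin{enumerate}
\item {\em Lyapunov function.} Apply Statement~\ref{S3} with $N=0$, and work in the rotating frame at times when (\ref{zone}) holds. The vector $\tilde Y=[ke;\,\psi-w;\,z-w]$ satisfies
\[
\ddt\tilde Y=k\mathcal A\tilde Y-[0;1;1]\,\dot w,\qquad|e|\le|\tilde Y|,\qquad|\dot e|=|w-\psi|\le|\tilde Y| .
\]
Let $F'=f$ and $\mathcal A\trn\mathcal P+\mathcal P\mathcal A=-I_3$, and put
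\[
V=\tfrac{\nu}{2\ka}\,\ov{g_x^2}-\ov{F(v)}+we+\tilde Y\trn\mathcal P\tilde Y .
\]
Since $\ov{g_t}=0$, the first two terms have the derivative $-\ka^{-1}\ov{g_t^2}-w\dot e$. With $\Lambda=\max_{|v|\le B}|f'|$, we have $|\dot w|\le\Lambda\bigl(|\dot e|+(\ov{g_t^2})^{1/2}\bigr)$. Hence
\[
\ddt V\le-\ka^{-1}\ov{g_t^2}-k|\tilde Y|^2+(1+3|\mathcal P|)\,|\tilde Y|\,|\dot w|\le-\tfrac1{2\ka}\,\ov{g_t^2}-|\tilde Y|^2
\]
for $k$ above a bound that does not depend on $\nu$.

\item {\em Limit set.} For $t\ge1$, the orbit is precompact in $\R^3\times H^1$ by parabolic smoothing. By the invariance principle, $g_t=0$ and $\tilde Y=0$ on its limit set. This proves the first claim. The limiting profiles satisfy
\begin{equation}\label{steady}
\nu v''+\ka\bigl[f(v)-\psi\bigr]=0,\qquad\ov v=\phi_0 .
\end{equation}

\item {\em Non-constant profiles lie below $\phi_M$.} Let $v_{\min}<v_{\max}$ be the extreme values of a non-constant periodic solution of (\ref{steady}). Uniqueness for this equation and its energy integral give
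\[
f(v_{\min})<\psi<f(v_{\max}),\qquad\int_{v_{\min}}^{v_{\max}}(f-\psi)\,dv=0 .
\]
In particular, $v_{\min}<0$. Suppose that $v_{\max}\ge\phi_M$. Then $\psi<\psi_M$, and $f>\psi$ on $[\phi_M,v_{\max}]$. By (\ref{maxwell}), $\int_a^{\phi_M}(f-\psi_M)\,dv\ge0$ for every $a\le\phi_M$. Hence
\[
0=\int_{v_{\min}}^{v_{\max}}(f-\psi)\,dv>\int_{v_{\min}}^{\phi_M}(f-\psi_M)\,dv\ge0,
\]
which is impossible. So for $\phi_0\ge\phi_M$ the limit set is the equilibrium.

\item {\em Stability.} Near the equilibrium $f'(v)<0$, so $o(g)$ does not increase, by (\ref{osc}). Then (\ref{Yest}) bounds $|Y|$ by a constant times the initial deviation.\hfill\QED
\end{enumerate}

\subsection{On stabilization of the peak with one probe}
Let $y(t)=g(t,0)$ be the reading of one fixed velocity probe minus the mean flow. For $\ga>0$ and a signal $h$, write
\[
|h|_t=\sup_{0\le s\le t}e^{-\ga(t-s)}|h(s)|,
\]
and define $\|g\|_t$ in the same way. The offset in (\ref{PI}) is generated by a peak detector with response time $\om>0$:
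\begin{equation}\label{det}
\ddt r=-r+\sat_N(K\rho),\qquad\ddt\rho=-\ga\rho+\om^{-1}\bigl(|y|-\rho\bigr)_+ .
\end{equation}
For $\om=0$, the second equation is replaced by the {\em ideal peak-hold element}
\begin{equation}\label{ideal}
\rho(t)=\max\bigl\{e^{-\ga t}\rho(0),\,|y|_t\bigr\},\qquad\rho(0)\ge|y(0)| .
\end{equation}
This element is not of the form (\ref{ctrl}). It is causal and Lipschitz with respect to the uniform norm of $y$, so the closed loop is well posed.

\begin{theorem}\label{T3}
Let $f$ satisfy (\ref{A}) and let $\phi_0\ge0$. There are positive constants $M,\la_1,\la_2,k,K,N,\ga,\om_0$ such that the feedback (\ref{PI}), (\ref{det}), (\ref{ideal}) is globally stabilizing whenever
\[
\nu\ge0,\qquad0\le\om\le\om_0\min\{1,\sqrt\nu\}.
\]
Every solution converges as $O(1/t)$, and exponentially if $\phi_0>0$. In particular, the single feedback with $\om=0$ works for all $\nu\ge0$. Moreover, for every $\ep>0$ there is $\al_\ep>0$ such that the controller with $0<\om\le\om_0$ is $(\ep,\al_\ep\om)$-tolerant.
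\end{theorem}
The proof rests on the fact that one probe detects any stall that does not decay, uniformly in the viscosity and in the nonlinearity. This is proved in Appendix~\ref{appB}.

\begin{statement}\label{S5}
Let $L>0$. There are $t_1>2$, $\al>0$ and $\om_0\in(0,1]$, depending only on $L$ and $c$, with the following property. Let $\nu\ge0$, and let $g:[0,t_1]\to\mathcal C$ solve
\begin{equation}\label{Q}
g_t+c\,g_\theta=\nu g_{\theta\theta}+Q(t,g),
\end{equation}
where the scalar function $Q$ is locally bounded, measurable in $t$ and $L$-Lipschitz in its second argument. Then $\|g(t)\|\le e^{L(t-s)}\|g(s)\|$ for $t\ge s$, and at least one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $\|g(t)\|\le\frac12\|g(0)\|$ for some $t\in[1,t_1]$;
\item $|g(t,0)|\ge\al\|g(0)\|$ on a closed subinterval of $[0,t_1]$ of length $\om_0\min\{1,\sqrt\nu\}$.
\end{enumerate}
\end{statement}

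\noindent{\em Proof of Theorem~\ref{T3}:\/}
\begin{enumerate}
\item {\em Reduction.} Apply Statement~\ref{S3} with $N=6D+9$, and Statement~\ref{S5} with $L=\ka\max_{|v|\le B}|f'|$. Put $\ga=(\ln2)/t_1<\frac12$. Since $g$ is bounded, so are $\rho$ and $r$, and $r$ meets the conditions of Statement~\ref{S3}. So every solution is global and eventually satisfies (\ref{zone}). From then on, (\ref{g}) has the form (\ref{Q}) with $Q(t,a)=\ka\bigl[f(\sat_B(\phi+a))-\ov{f(v)}\bigr]$.

In steps 2--6 we consider a solution on a time interval that starts at $0$ and on which (\ref{zone}) holds. Let $S_0$ be its initial distance from the equilibrium. The symbol $\E$ stands for terms $CS_0e^{-\ga t}$, where $C$ may change from line to line but does not depend on $\nu$, $\om$ or the solution.

\item {\em The detector.} The function $e^{\ga t}\rho$ is non-decreasing, and it grows only while $\rho\le|y|$. Hence
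\begin{equation}\label{rho}
|\rho|_t\le|y|_t+|\rho(0)|e^{-\ga t}.
\end{equation}
Put $\tilde\rho=\rho+|\rho(0)|e^{-\ga t}$. Then $\tilde\rho\ge0$ and $e^{\ga t}\tilde\rho$ is non-decreasing. If $|y|\ge a$ on $[t-\om,t]$, then $\tilde\rho(t)\ge a/4$. This is clear for $\om=0$. For $0<\om\le1$ it follows from the inequality $\om\frac{d}{dt}\tilde\rho\ge a-2\tilde\rho$ on that interval.

\item {\em The delayed detector bounds the stall.} Put $\rho_1(t)=\tilde\rho(t-1)$ for $t\ge1$ and $\rho_1(t)=0$ for $t<1$. We claim that
\begin{equation}\label{grho}
\|g\|_t\le C_2\,\rho_1(t)+\E,
\end{equation}
where $C_2$ depends only on $L$ and $c$. For $t<1$ this follows from the growth bound of Statement~\ref{S5}.

Let $t\ge1$, $J(s)=e^{\ga s}\|g(s)\|$ and $s_0=0$. As long as $s_i+t_1\le t-1$, apply Statement~\ref{S5} on $[s_i,s_i+t_1]$. In case (a), let $s_{i+1}$ be the time given there; then $J(s_{i+1})\le J(s_i)$. Otherwise let $s_{i+1}=s_i+t_1$. Step 2 then gives
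\[
\tilde\rho(s_{i+1})\ge\tfrac18\al\|g(s_i)\|\ge\tfrac18\al e^{-Lt_1}\|g(s_{i+1})\| .
\]
By induction, $J(s_i)\le J(0)+8\al^{-1}e^{Lt_1}e^{\ga s_i}\tilde\rho(s_i)$. The last $s_i$ lies in $[t-1-t_1,\,t-1]$, so the growth bound gives $J(t)\le CJ(0)+C_2e^{\ga t}\rho_1(t)$. The right-hand side is non-decreasing in $t$, and (\ref{grho}) follows.

\item {\em The stall bounds the other states.} By (\ref{det}), (\ref{rho}) and (\ref{Yest}),
\begin{equation}\label{others}
|\rho|_t\le\|g\|_t+\E,\qquad|r|_t+|\dot r|_t\le5K\|g\|_t+\E,\qquad|Y(t)|\le C_3(1+5K)\|g\|_t+\E,
\end{equation}
where $C_3$ does not depend on $k$ or $K$. Fix $K=9C_2$ and then $k\ge\max\{k_0,\,C_3(1+5K)\}$. Then $|e|\le\|g\|_t+\E$. By (\ref{zone}) and (\ref{grho}),
\[
|e|+2\|g\|\le\min\{2D+3,\ 3C_2\rho_1\}+\E=\tfrac13\min\{N,K\rho_1\}+\E .
\]

\item {\em The whole profile moves to the right of $\phi_0$.} For $t\ge1$ and $s\in[t-1,t]$, we have $\tilde\rho(s)\ge e^{-\ga}\rho_1(t)$. Integrate the equation for $r$ and use $(1-e^{-1})e^{-1/2}>\frac13$. This gives $r\ge\frac13\min\{N,K\rho_1\}-\E$ for all $t\ge0$. Therefore
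\begin{equation}\label{lift}
v=\phi_0+r+e+g\ \ge\ \phi_0+\|g\|-\E\ \ge\ \phi_0+\tfrac12o-\E .
\end{equation}

\item {\em Convergence.} By (\ref{A}), $f'(v)\le-\al_1v$ on $[0,B]$ for some $\al_1>0$, and $f'(v)\le C|v|$ on $[-B,0]$. Since $\phi_0\ge0$, (\ref{osc}) and (\ref{lift}) give the logistic inequality
\[
\ddt o\le\bigl[-\ka\al_1\bigl(\phi_0+\tfrac12o\bigr)+\E\bigr]\,o .
\]
The term $\E$ is integrable, so $o(t)\le e^{CS_0}o(0)$. By (\ref{others}), the whole deviation is at most $CS_0e^{CS_0}$. For small $S_0$ the solution therefore never leaves the region (\ref{zone}), and the equilibrium is Lyapunov stable.

For an arbitrary solution, restart time once (\ref{zone}) holds permanently. The same inequality gives $o=O(1/t)$, with exponential decay if $\phi_0>0$. Decay of the same type follows for $\|g\|_t$ and, by (\ref{others}), for all states.

\item {\em Tolerance.} Let $0<\om\le\om_0$, and let $g$ be an external signal with $\|g(t)\|\le D+1$ and $[g]\le\de$. Then $\frac{d}{dt}|\rho|\le-\ga|\rho|+|y|/\om$. The integrals of $|y|$ and $\ov{|g|}$ over any interval of length $T$ are at most $T\de$. With (\ref{det}) and (\ref{Yest}), this gives
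\[
|X(t)|\le C\bigl(e^{-\ga t}|X(0)|+\de/\om\bigr)
\]
as long as $X$ stays in a fixed ball on which (\ref{zone}) holds. The constant $C$ does not depend on $\om$. Definition~\ref{tol} is met with a small ball $\N$ and $\de=\al_\ep\om$.\hfill\QED
\end{enumerate}

\begin{corollary}\label{C1}
Let $f$ satisfy (\ref{A}) and let $\phi_0\ge0$. Let $\de^*(\nu)$ be the supremum of those $\de$ for which some $(\ep,\de)$-tolerant controller (\ref{ctrl}) is globally stabilizing at the viscosity $\nu$. For each sufficiently small $\ep>0$, there are $C',C''>0$ such that for all small $\nu>0$
\[
C'\sqrt\nu\le\de^*(\nu)\le C''\sqrt\nu\quad\text{if }\phi_0<\phi_M,\qquad\qquad\de^*(\nu)\ge C'\quad\text{if }\phi_0\ge\phi_M .
\]
\end{corollary}
{\em Proof:\/} In the first case, use Theorem~\ref{T1}, and Theorem~\ref{T3} with $\om=\om_0\sqrt\nu$. In the second, use Theorem~\ref{T2} and Statement~\ref{S2}.\hfill\QED

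\section{Concluding remarks}\label{concl}
\begin{enumerate}
\item Theorem~\ref{T1} applies to the controllers of \cite{S}. It applies equally to every time-invariant, locally Lipschitz design of finite order for a fixed Galerkin truncation, even one that measures the full state of the truncation. For such designs, global stability of the peak does not carry over to (\ref{phi})--(\ref{g}) at small viscosity. By Theorem~\ref{T2}, PI control already reaches every point $\phi_0\ge0$ that controllers of this class can globally stabilize for all $\nu>0$.

\item The obstructing solutions are closed-loop analogues of the critical nuclei in the theory of phase transitions, where the equal-area rule is classical \cite{CGS,BF}. Their mean size is $O(\sqrt\nu)$, yet they reach the rising branch of the characteristic. A fixed differential equation hardly responds to the short pulse that such a cell produces at a probe, whereas a peak-hold element retains its height.

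\item The idea of raising the mean flow until the whole profile lies on the falling branch is due to \cite{BHM}. What Theorem~\ref{T3} adds is that one probe suffices, that the peak is included, and that the constants are selected from bounds on $f$ and $f'$ alone. The derivation of (\ref{lift}) does not use $\phi_0\ge0$. So if the set point is placed by mistake at $\phi_0<0$, then (\ref{osc}) and (\ref{lift}) still give $\limsup o(t)\le2|\phi_0|$.

\item The periodic solution of Theorem~\ref{T1} may be unstable, and at $\phi_0=0$ its amplitude may be small. The theorem excludes global asymptotic stability. It does not exclude convergence from almost all initial states, as in \cite{BH2}, and it does not cover time-varying or discontinuous controllers.

\item Unlike the design in \cite{S}, Theorems~\ref{T2} and \ref{T3} use high gains. The constants of Statement~\ref{S5} come from a compactness argument and are not explicit. Magnitude and rate limits of the throttle are not treated. Neither is the non-local duct-inertia term of \cite{MG,BHM}, for which the maximum principle is not available; the corresponding threshold for that model is left open.
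\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Am} H.~Amann. Fixed point equations and nonlinear eigenvalue problems in ordered Banach spaces. {\em SIAM Review}, 18:620--709, 1976.

\bibitem{An} S.~Angenent. The zero set of a solution of a parabolic equation. {\em J. Reine Angew. Math.}, 390:79--96, 1988.

\bibitem{AK} M.~Arcak and P.~Kokotovi\'c. Nonlinear observers: a circle criterion design and robustness analysis. {\em Automatica}, 37:1923--1930, 2001.

\bibitem{BHM} A.~Banaszuk, H.~A. Hauksson, and I.~Mezi\'c. A backstepping controller for a nonlinear partial differential equation model of compression system instabilities. {\em SIAM J. Control Optim.}, 37:1503--1537, 1999.

\bibitem{BF} P.~W. Bates and P.~C. Fife. The dynamics of nucleation for the Cahn--Hilliard equation. {\em SIAM J. Appl. Math.}, 53:990--1008, 1993.

\bibitem{BH1} B.~Birnir and H.~A. Hauksson. A finite-dimensional attractor of the Moore--Greitzer PDE model. {\em SIAM J. Appl. Math.}, 59:636--650, 1998.

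\bibitem{BH2} B.~Birnir and H.~A. Hauksson. Basic control for the viscous Moore--Greitzer partial differential equation. {\em SIAM J. Control Optim.}, 38:1554--1580, 2000. See also arXiv:math/0009114.

\bibitem{CGS} J.~Carr, M.~E. Gurtin, and M.~Slemrod. Structured phase transitions on a finite interval. {\em Arch. Rational Mech. Anal.}, 86:317--351, 1984.

\bibitem{CM} X.-Y. Chen and H.~Matano. Convergence, asymptotic periodicity, and finite-point blow-up in one-dimensional semilinear heat equations. {\em J. Differential Equations}, 78:160--190, 1989.

\bibitem{FM} P.~C. Fife and J.~B. McLeod. The approach of solutions of nonlinear diffusion equations to travelling front solutions. {\em Arch. Rational Mech. Anal.}, 65:335--361, 1977.

\bibitem{HK} S.~C. Humbert and A.~J. Krener. Dynamics and control of entrained solutions in multi-mode Moore--Greitzer compressor models. {\em Int. J. Control}, 71:807--821, 1998.

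\bibitem{KFKP} M.~Krsti\'c, D.~Fontaine, P.~V. Kokotovi\'c, and J.~D. Paduano. Useful nonlinearities and global stabilization of bifurcations in a model of jet engine surge and stall. {\em IEEE Trans. Automat. Control}, 43:1739--1745, 1998.

\bibitem{LA} D.-C. Liaw and E.~H. Abed. Active control of compressor stall inception: a bifurcation-theoretic approach. {\em Automatica}, 32:109--115, 1996.

\bibitem{MP} M.~Maggiore and K.~M. Passino. A separation principle for non-UCO systems: the jet engine stall and surge example. {\em IEEE Trans. Automat. Control}, 48:1264--1269, 2003.

\bibitem{MG} F.~K. Moore and E.~M. Greitzer. A theory of post-stall transients in axial compression systems: Part I. {\em J. Eng. Gas Turbines Power}, 108:68--76, 1986.

\bibitem{SK} S.~Seshagiri and H.~K. Khalil. Robust output feedback regulation of minimum-phase nonlinear systems using conditional integrators. {\em Automatica}, 41:43--54, 2005.

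\bibitem{S} A.~Shiriaev, L.~Freidovich, A.~Shepeljavyi, A.~Robertsson, and R.~Johansson. On boundedness of solutions of three-state Moore--Greitzer compressor model with nonlinear proportional--integral controller for the surge subsystem. arXiv preprint, March 2026.

\end{thebibliography}

\appendix

\section{Proof of Complementary Statement~\ref{S4}}\label{appA}
We use the following consequence of \cite[Theorem~3.2]{FM}. Let $\psi_M<p'<0$, so that the integral of $f-p'$ over $[v_1(p'),v_3(p')]$ is negative, and let $v_1(p')<a<v_2(p')$. Consider the solution of $V_t=V_{ss}+\ka[f(V)-p']$ on the line that initially equals $a$ for $|s|\le\ell_0$ and $v_3(p')$ elsewhere. If $\ell_0$ is large enough, then $V\to v_1(p')$ locally uniformly as $t\to\infty$.

Let $\al_2>0$ be the minimum of $f'$ on $[v_2(\psi_M),-2d]$. Choose $\eta\in(0,1]$ with
\[
p_*-3\eta>\psi_M,\qquad2\eta\le-f(-d),\qquad8\eta\le\al_2d .
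\]
Use the variable $s=x/\sqrt\nu$, so that the half-circle becomes $[0,\ell]$ with $\ell=\pi/\sqrt\nu$. The constants below do not depend on $\nu$, $p$, $P$ or $v$.

\medskip\noindent{\em The function $b$.}
Solve $\dot b=\ka[f(b)-P(t)]$ from an initial value larger than $\phi_M$ and $\max v$. This value is a supersolution, and the solution stays above $v$ by comparison. So its values at the times $nT$ decrease to a limit, which defines a $T$-periodic solution $b\ge v$. In particular, $b\ge v_0$. At the extreme values of $b$ we have $f(b)=P\ge p-\eta$, so $b\le v_3(p-\eta)$.

If $p+\eta<0$, the constant $v_3(p+\eta)$ is a subsolution, and so $b\ge v_3(p+\eta)>0$. If $p+\eta\ge0$, then $f(\min b)\ge-2\eta$, which gives $b\ge-d$ and $f(b)\le0$. In both cases
\begin{equation}\label{b}
-d\le b\le v_3(p-\eta)<\phi_M,\qquad f(b)\le p+\eta .
\end{equation}
At the global minimum of $v$ we have $f(v)\le P\le1$, so $v$ is bounded below by a constant. Let $\Lambda$ bound $|f'|$ on the resulting range of $v$ and $b$. Put
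\[
h=b-v,\qquad q=\frac{f(b)-f(v)}{b-v}.
\]
Then $h_t=h_{ss}+\ka qh$ and $(v_s)_t=(v_s)_{ss}+\ka f'(v)v_s$. By the strong maximum principle and periodicity, $h>0$ everywhere and $v_s>0$ for $0<s<\ell$.

\medskip\noindent{\em The core of the cell is narrow.}
Choose an integer multiple $p'$ of $\eta$ in $[p-2\eta,p-\eta]$, and put $a=v_2(p'-\eta)$. Only finitely many $p'$ occur, so one $\ell_0>0$ serves for all of them. Choose $\nu_*$ so that $\ell\ge\ell_0+3$.

Since $P\ge p'$, the function $v$ is a subsolution of the equation for $V$, and $v\le v_3(p')$. Suppose that $v(t_0,\ell_0)\le a$ for some $t_0$. Then $v(t_0,s)\le a$ for $|s|\le\ell_0$. Comparison gives $\limsup\ov{v(t)}\le v_1(p')<v_0$, contrary to the assumption. Hence
\begin{equation}\label{core}
v(t,s)>a\ge v_2(p-3\eta)\qquad\text{for all }t\text{ and }\ell_0\le s\le\ell .
\end{equation}

\medskip\noindent{\em Concavity outside the core.}
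We claim that, for some $\al_3>0$,
\begin{equation}\label{gap}
f'(v)-q\ge\al_3h\qquad\text{for }\ell_0\le s\le\ell .
\end{equation}
Where $v\ge-2d$, this is Taylor's formula, because $f''<0$ on $[-2d,\phi_M]$. Where $v<-2d$, (\ref{b}) and (\ref{core}) give $h\ge d$ and $f(b)-f(v)\le4\eta$. There $q\le\al_2/2$ and $f'(v)\ge\al_2$, and (\ref{gap}) follows because $h$ is bounded.

\medskip\noindent{\em The tail is integrable.}
Put $Z=v_s/h=-(\ln h)_s$ and $\Theta=\ln Z$. The equations for $h$ and $v_s$ give
\begin{equation}\label{logs}
(\ln h)_t=-Z_s+Z^2+\ka q,\qquad\Theta_t=\Theta_{ss}+\Theta_s^2-2Z_s+\ka\bigl[f'(v)-q\bigr].
\end{equation}
Let $\langle\cdot\rangle$ be the time average over one period. Both left-hand sides have zero average. The first identity gives $\langle Z\rangle'\ge\langle Z\rangle^2-\ka\Lambda$. Since $\langle Z\rangle$ vanishes at $s=\ell$, it follows that $0\le\langle Z\rangle\le\sqrt{\ka\Lambda}$.

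Let $\chi$ be the piecewise linear function that equals $1$ on $[\ell_0+1,\ell-2]$ and $0$ outside $[\ell_0,\ell-1]$. Average the second identity, multiply by $\chi^2$ and integrate by parts. With (\ref{gap}), we obtain
\[
\ka\al_3\int\langle h\rangle\chi^2\,ds\le\int\bigl\langle2\Theta_s\chi\chi'-\Theta_s^2\chi^2\bigr\rangle\,ds-4\int\langle Z\rangle\chi\chi'\,ds\le2+2\sqrt{\ka\Lambda}.
\]
As $h$ is bounded, $\int_0^\ell\langle h\rangle\,ds$ is at most a constant. Dividing by $\ell$ gives $\langle\ov h\rangle\le C\sqrt\nu$. Finally, $\frac{d}{dt}\ov h\le\ka\Lambda\ov h$ and periodicity give $\ov{h(t)}\le e^{\ka\Lambda T}\langle\ov h\rangle\le C_1\sqrt\nu$. The last claim follows from $v-\ov v=\ov h-h$.\hfill\QED

\section{Proof of Complementary Statement~\ref{S5}}\label{appB}
Since $\ov g=0$, we have $\ov{Q(t,g)}=0$ for almost all $t$. So $|Q(t,0)|\le L\|g\|$ and $|Q(t,g)|\le2L\|g\|$. Let $\zeta$ solve $\dot\zeta=Q(t,\zeta)$ with $\zeta(s)=\max g(s)$. By comparison, $g\le\zeta$ for $t\ge s$, and so $\dot\zeta=\ov{Q(t,\zeta)-Q(t,g)}\le L\zeta$. Hence
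\begin{equation}\label{growth}
\max g(t)\le e^{L(t-s)}\max g(s),\qquad t\ge s .
\end{equation}
The same holds for $-g$. This proves the growth bound.

Next we show that, for suitable $t_1$ and $\al$, either (a) holds or $|g(t,0)|\ge2\al\|g(0)\|$ for some $t\in[1,t_1-1]$. If this is false, there are $\nu_n$, $Q_n$ and solutions $g_n$ with
\begin{equation}\label{seq}
\|g_n(0)\|=1,\qquad\|g_n(t)\|>\tfrac12\quad\text{and}\quad|g_n(t,0)|\le\tfrac1n\qquad\text{for }1\le t\le n .
\end{equation}
We may assume that $\nu_n$ converges in $[0,\infty]$.

\medskip\noindent{\em Case 1: $\nu_n\to\infty$.}
On $\mathcal C$, the linear semigroup has norm at most $Ce^{-\nu_nt}$. By Duhamel's formula, $\|g_n(1)\|\le C(e^{-\nu_n}+1/\nu_n)$. This contradicts (\ref{seq}).

\medskip\noindent{\em Case 2: $\nu_n\to0$.}
For $s\in[2,2+T]$, let $\zeta_s$ solve $\dot\zeta=Q_n(t,\zeta)$ with $\zeta_s(s)=0$. Then $|\zeta_s(t)|\le C|t-s|$ on $[1,2+2T]$. The difference $g_n-\zeta_s$ solves a linear equation with a potential bounded by $L$. On the half-strip $\theta\ge0$, $1\le t\le2+2T$, compare it with
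\[
\pm e^{Lt}\Bigl[\tfrac1n+C'\sqrt{(\theta-c(t-s))^2+2\nu_nt}\,\Bigr].
\]
The square root is a supersolution for $\partial_t+c\partial_\theta-\nu_n\partial_\theta^2$. It is at least $c$ at $t=1$, and at least $c|t-s|$ at $\theta=0$. So for a large constant $C'$, the maximum principle gives
\[
\bigl|g_n\bigl(t,c(t-s)\bigr)-\zeta_s(t)\bigr|\le\ep_n\triangleq C\bigl(\tfrac1n+\sqrt{\nu_n}\bigr),\qquad s\le t\le2+2T .
\]
If $\nu_n=0$, the same bound follows by integration along the characteristic.

For each $t\in[2+T,2+2T]$, the points $c(t-s)$ cover the circle. The functions $\zeta_s$ solve one scalar equation, so they do not cross, and one of them, $\zeta_{s^*}$, is the largest at all times. Its characteristic returns to the probe at $t^*=s^*+T$. Therefore
\[
\max g_n(t^*)\le\zeta_{s^*}(t^*)+\ep_n\le\tfrac1n+2\ep_n .
\]
By (\ref{growth}), $\max g_n(2+2T)\to0$. The same applies to $-g_n$, which contradicts (\ref{seq}).

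\medskip\noindent{\em Case 3: $\nu_n\to\nu\in(0,\infty)$.}
We work in the rotating frame and adapt the reflection argument of Chen and Matano \cite{CM}. It relies on the following result of \cite{An}. Let $W\not\equiv0$ solve $W_t=\nu W_{xx}+qW$ on the circle for $t>0$, with $q$ bounded. Then the number of zeros of $W(t,\cdot)$ is finite and non-increasing, and it drops whenever a multiple zero occurs. So multiple zeros occur at only finitely many times $t\ge1$.

By parabolic estimates, a subsequence of $g_n$ converges, together with its $x$-derivative, locally uniformly for $t>0$ to a function $G$. Passing to a further subsequence, we may assume that $Q_n(\cdot,a)$ converges weakly-$*$ on bounded intervals for each rational $a$. The limits define an $L$-Lipschitz nonlinearity $Q$, and $G_t=\nu G_{xx}+Q(t,G)$. For $t\ge1$ we have $\|G(t)\|\ge\frac12$ and $G(t,-ct)=0$.

For each $a$, the function $W=G(t,a+x)-G(t,a-x)$ solves a linear equation as above. It has $W(t,0)=0$ and $W_x(t,0)=2G_x(t,a)$. Hence, for each $a$, the function $G_x(\cdot,a)$ either vanishes identically or has a fixed sign for large $t$.

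Since $G$ does not tend to zero, there are $t_i\to\infty$ with $\|G(t_i+T+1)\|\ge\frac12\|G(t_i)\|$. By the same compactness, a subsequence of $G(t_i+\cdot)/\|G(t_i)\|$ converges to a solution $V$ of an equation of the same type. It has zero mean, and
\[
\|V(T+1)\|\ge\tfrac12,\qquad V(t,x_0-ct)=0\quad\text{for some }x_0\text{ and all }t>0 .
\]
Moreover, for each $a$, the function $V_x(\cdot,a)$ does not change sign on $(0,\infty)$.

Let $A_\pm$ be the set of those $a$ for which $\pm V_x(t,a)>0$ at some time. These sets are open, disjoint and non-empty. Let $(a',a'')$ be a component of $A_+$. Its endpoints belong to neither set, so $V_x(t,a')=V_x(t,a'')=0$ for all $t>0$. The reflected differences of $V$ about $a'$ and $a''$ thus have a multiple zero at all times, and so they vanish identically. Hence $V(t,\cdot)$ is even about $a'$ and $a''$ and non-decreasing between them. It follows that $\max V(t)=V(t,a'')$ for all $t>0$.

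The probe passes $a''$ at some time $t^*\in[1,T+1]$. Then $\max V(t^*)=0$, and $V(t^*)\equiv0$ because its mean is zero. The growth bound gives $V(T+1)\equiv0$, a contradiction.

\medskip\noindent{\em From an instant to an interval.}
Now $t_1$ and $\al$ are fixed, and for $\nu=0$ the proof is complete. For $\nu>0$, in the variable $(\theta-ct)/\sqrt\nu$, the function $g$ solves the heat equation on the line with a source term. Both $g$ and the source are bounded by $C\|g(0)\|$. Interior estimates give
\[
|g(t,0)-g(t',0)|\le C\|g(0)\|\Bigl(\frac{c\,|t-t'|}{\sqrt\nu}+|t-t'|^{1/2}\Bigr),\qquad t,t'\in[1,t_1].
\]
For small $\om_0\le1$, the right-hand side is at most $\al\|g(0)\|$ whenever $|t-t'|\le\om_0\min\{1,\sqrt\nu\}$. This gives (b).\hfill\QED

\end{document}
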